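# Detection boundaries for mixed memberships in categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the Grade of Membership (GoM) model return fractional memberships whether or not any subject is truly mixed. This paper determines when the GoM model can be told apart from the latent class model. We consider $N$ subjects, $J$ binomial items, and a known, fixed number of classes, each holding a fixed share of pure subjects. The item parameters are unknown, well conditioned, and of order $\rho$. For every aspect ratio and sparsity level, we find the smallest detectable degree of mixing up to constant factors. For rare mixed subjects we find the exact exponent of the smallest detectable proportion in two regimes. If $\rho N\to\infty$ and the degree of mixing is at least $(\rho J)^{-1/2}$, the exponent is that of an oracle who knows the item parameters. If $\rho N$ has a finite positive limit, $\rho J\asymp\log N$, the degree of mixing is fixed, and items are drawn from a population, the item parameters in the oracle formula must be replaced by posterior means. Polynomial-time split-half tests attain all three boundaries.

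**Keywords:** Categorical data; Grade of Membership model; latent class model; sparsity; minimax testing

## 1. Introduction

The latent class model (LCM) places each subject in one class. The Grade of Membership (GoM) model [2] lets a subject belong to several classes with different weights. Choosing between them means deciding whether a population consists of distinct types or also contains intermediate individuals. In genetics, this is the choice between models without and with admixture [3].

Qing [1] estimates a binomial GoM model for polytomous responses by spectral methods. For $J\asymp N$ and sparsity $\rho\gtrsim\log N/N$, that paper gives a per-subject error bound of order $\sqrt{\log N/(\rho N)}$. It also reports that about one fifth of the subjects in each of four datasets are highly mixed. However, noise makes pure subjects look mixed too. Three questions therefore come before estimation: (a) how much mixing is needed to refute the LCM; (b) how sparse the data may be; (c) what is lost by not knowing the item parameters.

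We answer them under Conditions (C1) and (C2) of Section 3.

- We find the minimax detection boundary up to constants, with no relation imposed between $N$, $J$ and $\rho$. In particular, a fixed proportion of highly mixed subjects is detectable exactly when $\rho\gtrsim\max\{(NJ)^{-1/2},N^{-1/4}J^{-1}\}$.
- For rare mixed subjects we give the exact exponent of the boundary. When $\rho N\to\infty$ and the degree of mixing is at least $(\rho J)^{-1/2}$, the unknown item parameters cost nothing in the exponent.
- When $\rho N\asymp1$ they can have a cost. We compute it exactly for random items, $\rho J\asymp\log N$, and a fixed degree of mixing.

Section 2 reviews related works. Section 3 states the problem, Section 4 the algorithms, and Section 5 the theorems. Section 6 concludes. The proofs are in the Appendix.

## 2. Related works

Spectral theory for the GoM model [1, 4] concerns estimation. A GoM model can be rewritten as an LCM with many more classes [5], so we compare the two models at the same number of classes. Recent related works include goodness-of-fit tests for the LCM [6], screening for nearly pure samples in softmax mixtures [7], and resolution limits for a graded Gaussian mixture [8]. To our knowledge, the detection boundary between the LCM and the GoM model was not known.

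Under an LCM with $K$ classes, the table formed by two groups of items has rank at most $K$. Kasahara and Shimotsu [9] base tests on this fact for a fixed number of variables. Our tests use the same fact, with features learned from the data. One of our lower bounds uses moment matching, as in the theory of finite mixtures [10, 11].

Sharp boundaries for rare alternatives are due to Ingster [12] and Donoho and Jin [13], and to Cai and Wu [14] for a general known null. Theorem 2(b) follows the Hellinger argument of [14]. Our null has $JK$ unknown parameters and unknown labels. The new work is to attain the oracle boundary in this setting, and to find the boundary when that is impossible.

The scale $\rho^2NJ$ and the deletion of the Gram diagonal come from bipartite block models [15, 16]. Our pilot estimator uses Grothendieck's inequality in the manner of Guédon and Vershynin [17]. Pooling items with equal counts is an empirical Bayes idea going back to Robbins [18].

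## 3. The GoM model and the testing problem

Subject $i\in[N]$ has a probability vector $\pi_i\in\mathbb R^K$, the $i$-th row of $\Pi$. The $J\times K$ item parameter matrix is $\Theta=\rho B$, with rows $\Theta_j=\rho B_j$. As in [1], the responses are independent and
$$R(i,j)\sim\mathrm{Binomial}(M,\Theta_j\cdot\pi_i/M).$$
The *degree of mixing* is $d(\pi)=1-\max_k\pi(k)$, and $d_i=d(\pi_i)$. A subject is pure if $\pi_i$ is a coordinate vector $e_k$. The highly mixed subjects of [1] correspond to $d_i\ge0.3$.

Fix $K\ge2$, $M\ge1$ and $b>0$. We always assume:

**(C1)** Every class has at least $bN$ pure subjects.

**(C2)** $B\in[b,1]^{J\times K}$, $B'B\succeq bJI$, and $\rho\le(1-b)M$.

For the lower bounds, $b$ is at most a small constant depending on $K$. We test
$$H_0:\ \text{all subjects are pure}\qquad\text{against}\qquad H_1(\nu,\delta):\ \#\{i:d_i\ge\delta\}\ge\nu N.$$
Both $\Pi$ and $B$ are unknown, while $K,M,b,\rho$ are given. The *risk* of a test is its largest type I error plus its largest type II error. Set
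$$\lambda=\rho J,\qquad S=\frac{\rho^2NJ}{1+\rho N},\qquad r=\frac{S^{-1}+S^{-2}}{\sqrt N}.$$
The number $S$ measures the information about one subject that remains when $\Theta$ must be learned. Constants $c,C$ may change from line to line. They depend on $K,M,b$, the error level $\alpha$, and the other quantities held fixed in a theorem.

## 4. Algorithms

### 4.1. The oracle case

Split the items into a left and a right half. Let $u$ be a function of a subject's left responses and $v$ a function of the right responses. Write $f(\pi)$ and $g(\pi)$ for their means. With bars denoting averages over subjects, define
$$\mathscr T(f,g)=\overline{fg}-\overline{f\pi'}\,\big(\overline{\pi\pi'}\big)^{-1}\,\overline{\pi g},\qquad \gamma=\overline{d^2}.$$

**Lemma 1.** Under $H_0$, $\mathscr T(f,g)=0$ for all $f,g$. For any $\Pi$ satisfying (C1), the function $f(\pi)=\|\pi\|^2$ has $\mathscr T(f,f)\ge b\gamma/4$.

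The first identity holds for every pair of features, so errors in learning them do not bias the null.

### 4.2. Learning scores

Split the subjects at random into $F\ge3$ equal folds, where $F$ is a constant. One fold is for *testing*, one is the *pilot*, and the rest form the *clustering set*. Split the items at random into four equal *views*. Views 1 and 2 form the left half, and views 3 and 4 the right half.

For an $n\times m$ count matrix $Y$ and a large constant $L$, the routine $\mathrm{Spec}(Y)$ has three steps.

1. Set $\rho_0=\min(\rho,1/n)$. Keep each unit of count independently with probability $\rho_0/\rho$.
2. Delete the columns whose sum exceeds $L$. Let $H$ be $YY'$ with its diagonal set to zero.
3. Let $\hat H$ be the Frobenius projection of $H$ onto $\{Q\succeq0:Q(i,i)\le\rho_0^2m\}$. Return $U$, the top $K$ unit eigenvectors of $\hat H$ multiplied by $\sqrt n$.

**Algorithm 1 (weights for one view).** Let $c_1$ be a small constant.

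- If $N\ge J$, run Spec with $n=\lfloor c_1J\rfloor$ random items of the view as rows and the pilot subjects as columns. For these items set $w_j=U_j/(\rho n)$.
- If $N<J$, run Spec with $n=\lfloor c_1N\rfloor$ random pilot subjects as rows and a random half of the view as columns. For each of the $m$ remaining items, let $Y_j$ hold the responses of these subjects and let $D_j$ be their sum. Set
$$w_j=\frac{U'Y_j}{\rho^2nm}\,1\{D_j\le L(1+\rho n)\}.$$

All other weights are zero.

**Lemma 2.** If $N$, $J$ and $\rho^2NJ$ exceed a large constant, then with probability at least $1-\alpha$ the matrix $A=\sum_jw_j\Theta_j'$ has singular values in $[2c_0,C]$ for a constant $c_0\in(0,1)$, and
$$\max_j\|w_j\|\le C/S,\qquad \#\{j:w_j\ne0\}\le CS/\rho.$$

For a subject outside the pilot, view $t$ gives the *score* $x^{(t)}=\sum_jw_jR(i,j)\in\mathbb R^K$. Given the pilot, the four scores are independent. Lemma 2 and Bernstein's inequality give, for $0<z\le1$,
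$$\mathbb Ex^{(t)}=A_t\pi,\qquad \mathbb E\|x^{(t)}-A_t\pi\|^2\le C/S,\qquad \mathbb P(\|x^{(t)}-A_t\pi\|>z)\le Ce^{-cSz^2}.\tag{1}$$

### 4.3. The split-half test

Write $x=x^{(1)}$ and $y=x^{(3)}$. Averaging over the testing fold, define
$$T(u,v)=\overline{uv}-\overline{uy'}\,\big(\overline{xy'}\big)^{-1}\,\overline{xv},\qquad \hat\eta(u,v)=\frac{\bar u+\bar v}{\sqrt N}+\frac1N.$$
Set $T=0$ if the inverse does not exist. We use two kinds of indicator features.

*Distance features.* Among the scores $x$ of the clustering set, choose the $K$ that minimize the $K$-means cost. Let $u_t$ indicate that $x$ is farther than $c_0t$ from all these centres. Define $v_t$ from $y$ in the same way.

*Box features.* Fix a small $\zeta>0$. For an item $j$ in one half, assign the clustering subjects to their nearest centres in the other half. Let $V_{jk}$ be the total response to item $j$ in cluster $k$, which has size $n_k$. Give the item one of two labels.

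- For Theorem 2, the label $\tilde B_j$ is the point of a $\zeta$-grid of $[b,1]^K$ nearest to $(V_{jk}/(\rho n_k))_k$.
- For Theorem 3, the label is $(\min\{V_{jk},\lceil1/\zeta\rceil\})_k$.

Items of one half with the same label form a *bin*. Let $\ell$ be the number of possible labels and $\Delta=\zeta\sqrt{\lambda\log N}/\ell$. A box feature indicates that a subject's $\ell$ bin totals lie in a given cube of side $4\Delta$ centred in $\Delta\mathbb Z^\ell$.

**Algorithm 2.** Let each fold serve once for testing. Reject $H_0$ if any step rejects.

1. If $r\le1$, reject when $|T(x^{(1)}_{k_1}x^{(2)}_{k_2},x^{(3)}_{k_3}x^{(4)}_{k_4})|>C_1r$ for some $k_1,\dots,k_4$.
2. If $t:=C_2\sqrt{\log N/S}\le1$, reject when some testing subject has $u_t=1$.
3. If $S\ge1$, reject when $T(u_\delta,v_\delta)>C_3\hat\eta(u_\delta,v_\delta)$.
4. If $\log N\le C_4\lambda$, reject when $T(u,v)>\hat\eta(u,v)\log N$ for some pair of box features.

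Theorem 1 uses Steps 1–3 with $F=3$. Theorems 2 and 3 use Steps 1, 2 and 4. The running time is polynomial: the projection is a semidefinite program, $K$ is fixed, and only nonempty boxes need to be examined.

## 5. Detection boundaries

Define
$$\delta_*^2=\begin{cases}\dfrac1S\log\Big(1+\dfrac1{\nu\sqrt N}\Big),&S\ge1,\\[3mm] \dfrac1{S^2\,\nu\sqrt N},&S<1.\end{cases}$$

**Theorem 1.** For each $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for all $N,J\ge C$, $\nu\in[1/N,1/10]$ and $\delta\in(0,1/2]$.

(a) If $\rho^2NJ\ge C$ and $\delta\ge C\delta_*$, Algorithm 2 has risk at most $\alpha$.

(b) If $\rho^2NJ\le c$ or $\delta\le c\delta_*$, every test has risk at least $1-\alpha$.

In the regime of [1], $S\asymp\rho N$. A single mixed subject then needs $\delta\gtrsim\sqrt{\log N/(\rho N)}$, the order of the estimation bound in [1]. A fixed proportion of mixed subjects needs only $\delta\gtrsim\rho^{-1/2}N^{-3/4}$.

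For fixed $\nu$ and $\delta$, the sparsity threshold is
$$\rho\asymp\max\{(NJ)^{-1/2},\,N^{-1/4}J^{-1}\}.$$
So when $N\gg J$, mixing can be detected even though almost every subject gives no response.

We turn to exact exponents. Let $P_\pi$ be the law of one subject's responses, and let $P_k=P_{e_k}$. For $s\in[0,1]^K$ with $|s|:=\sum_ks_k\le1$, set
$$\psi_\pi(s)=\log\mathbb E_{P_\pi}\prod_k\Big(\frac{P_\pi}{P_k}\Big)^{s_k},\qquad \nu_*(\Theta,\delta)=\max_{d(\pi)\ge\delta}\ \max_s\ \big(Ne^{\psi_\pi(s)}\big)^{-1/(1+|s|)}.$$
Jensen's inequality gives $\psi_\pi\ge0$, so $1/N\le\nu_*\le N^{-1/2}$.

**Theorem 2.** Let $N,J,\rho N\to\infty$, with $\delta\le1/2$ and $\rho J\delta^2\ge1$. Fix $\alpha,\varepsilon\in(0,1)$. With suitable constants in Algorithm 2, the following holds for large $N$.

(a) Its type I error is at most $\alpha$. It rejects with probability at least $1-\alpha$ at every $(\Pi,\Theta)$ in $H_1(\nu,\delta)$ with $\nu\ge N^\varepsilon\nu_*(\Theta,\delta)$.

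(b) For every $\Theta$ and $1/N\le\nu\le c\,\nu_*(\Theta,\delta)$, every test has risk at least $1-\alpha$, even if $\Theta$ is given.

The condition $\rho N\to\infty$ says that each item receives many responses. Suppose now that it receives boundedly many on average. Let the rows of $B$ be independent draws from a fixed law $G$ on $[b,1]^K$ with $\mathbb EB_jB_j'\succeq2bI$, and average all error probabilities over $B$. Fix a probability vector $\omega$ with entries above $b$, and restrict both hypotheses to $\|\bar\pi-\omega\|\le1/\log N$.

Given $B_j$, let $V_k\sim\mathrm{Poisson}(\kappa\omega_kB_{jk})$ independently, and put $\bar B=\mathbb E(B_j\mid V)$. Define
$$\Phi_{\pi,s}(z)=(z\cdot\pi)^{1+|s|}\prod_kz_k^{-s_k}-(1+|s|)\,z\cdot\pi+z\cdot s,\qquad \beta_*=\min_{d(\pi)\ge\delta}\ \min_s\ \frac{1+\tau\,\mathbb E\Phi_{\pi,s}(\bar B)}{1+|s|}.$$

**Theorem 3.** In this setting let $\rho N\to\kappa\in(0,\infty)$ and $\rho J/\log N\to\tau\in(0,\infty)$. Fix $\delta\in(0,1/2]$ and $\beta\in(0,1]$, and let $\nu=N^{-\beta}$.

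(a) If $\beta<\beta_*$, then for each $\alpha>0$, Algorithm 2 with suitable constants has risk at most $\alpha$ for large $N$.

(b) If $\beta>\beta_*$, every test has risk at least $1-o(1)$, even if $G$ and $\omega$ are given.

The oracle exponent is the same formula with $B_j$ in place of $\bar B$, and it exceeds $1/2$. If the coordinates of $\mathbb EB_j$ are equal, then $\beta_*\to1/2$ as $\kappa\downarrow0$. Hence the condition $\rho N\to\infty$ in Theorem 2 cannot be dropped.

## 6. Conclusion

We have determined when categorical data contain evidence of mixed memberships. Such evidence can be present long before individual memberships can be estimated. Our results assume a known, fixed $K$ and Conditions (C1) and (C2), and the constants are not calibrated for finite samples. When $\rho N\to0$, we obtain the order of the boundary but not its exact exponent.

## Appendix A. Proofs under GoM

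"With high probability" (w.h.p.) means that the failure probability can be made smaller than any fixed number by adjusting constants. Only boundedly many such events occur. By Chebyshev's inequality, every random set of subjects or items used above satisfies (C1) or (C2) w.h.p., relative to its own size and with $b/2$ in place of $b$.

Besides the inequalities of Bernstein, Weyl and Davis–Kahan, we use three standard facts.

- **Grothendieck** (see [17]). If $Q\succeq0$ has diagonal at most 1, then $|\langle E,Q\rangle|\le2\|E\|_\square$, where $\|E\|_\square=\max_{y,z\in\{\pm1\}^n}y'Ez$.
- **Hoeffding** [19]. A convex function of a sample sum has no larger mean under sampling without replacement than with replacement.
- **Le Cam** [20]. A sum of independent Bernoulli$(q_i)$ variables is within total variation distance $\sum_iq_i^2$ of the Poisson law with the same mean.

### A.1. Proof of Lemma 1

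$\mathscr T(f,g)$ is the average product of the residuals of $f$ and $g$ after least squares regression on $\pi$. Every function on the vertices is linear, which proves the first claim.

For the second, replace $f$ by $\tilde f=\|\pi\|^2-1$, which has the same residual and satisfies $|\tilde f|\ge d$. Let $a$ be its regression coefficient. The pure subjects give $\mathscr T\ge b\|a\|^2$. Hence $\sqrt\gamma\le\sqrt{\mathscr T}+\|a\|\le2\sqrt{\mathscr T/b}$. ∎

### A.2. Proof of Lemma 2

After thinning, the input of Spec has independent binomial entries and mean $\rho_0XZ'$. Here $X,Z$ are submatrices of $\Pi,B$ in some order. By taking $c_1$ small and then $N,J,\rho^2NJ$ large, we make both $n$ and $\rho_0^2nm=\min(\rho^2nm,m/n)$ as large as we wish.

Let $H_*=\rho_0^2XZ'ZX'$. It has rank $K$, entries in $[0,\rho_0^2m]$, and $K$-th eigenvalue at least $b^2\rho_0^2nm/4$.

A column sum $D$ has $l$-th factorial moment at most $(\rho_0n)^l$, and the column contributes at most $D(D-1)$ to the sum of the entries of $H$. Therefore
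$$\|\mathbb EH-H_*\|_\square\le\rho_0^2nm+m(\rho_0n)^3/(L-1).$$
For fixed sign vectors, $y'Hz$ is a sum of $m$ independent terms bounded by $L^2$, with second moments at most $L^2(\rho_0n)^2$. Bernstein's inequality and a union bound give, w.h.p.,
$$\|H-\mathbb EH\|_\square\le C(L\rho_0n\sqrt{nm}+L^2n).$$
Since $\rho_0n\le1$, we get $\|H-H_*\|_\square\le\epsilon\rho_0^2n^2m$ with $\epsilon$ as small as we wish. The projection property and Grothendieck's inequality yield
$$\|\hat H-H_*\|_F^2\le\langle H-H_*,\hat H-H_*\rangle\le4\epsilon(\rho_0^2nm)^2.$$
By Weyl and Davis–Kahan, $\sigma_K(U'X)\ge cn$ and $\lambda_K(\hat H)\ge c\rho_0^2nm$. As $\lambda_k(\hat H)U_{ik}^2/n\le\hat H(i,i)$, the entries of $U$ are bounded.

If $N\ge J$, then $\rho N\ge1$, so $S\asymp\rho J$. Also $A=U'X/n$, and all claims follow.

If $N<J$, condition on $U$ and first omit the indicator in $w_j$. Then $\mathbb EA=U'X\sum_jB_jB_j'/(nm)$ has singular values in $[c,C]$. The entries of $A$ have variance at most $C/(\rho nm)$, which is small. Since $\mathbb ED_j^2\le\rho n(1+\rho n)$, the indicator changes $A$ by at most $C/L$ in expected norm. It also gives $\|w_j\|\le C/S$. Finally, the expected number of nonzero weights is at most $m\min(1,\rho n)\le2S/\rho$. Markov's inequality finishes the proof. ∎

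### A.3. Two lemmas on the statistic

We condition on the splits and on all data outside the testing fold. The statistic $T$ is bilinear in $(u,v)$. It is unchanged by invertible linear maps of $x$ or $y$, and by adding $a\cdot x$ to $u$ or $a\cdot y$ to $v$. So we may take $\mathbb Ex=\mathbb Ey=\pi$ and replace $u,v$ by
$$\tilde u=u-\sum_kf(e_k)x_k,\qquad \tilde v=v-\sum_kg(e_k)y_k.$$
Their means $\tilde f,\tilde g$ vanish at the vertices. If $r\le1$, then (1) gives $\|\overline{xy'}-\overline{\pi\pi'}\|\le CN^{-1/4}$ w.h.p., so the inverse in $T$ is bounded.

**Lemma 3.** Under $H_0$, Step 1 does not reject w.h.p. If $N^{-1}\sum_id_i^2\ge Cr$, it rejects w.h.p.

*Proof.* We may assume $r\le1$. The array in Step 1 is obtained from the array for the scores $A_t^{-1}x^{(t)}$ by applying $A_1\otimes\cdots\otimes A_4$. Their norms are comparable, so assume $A_t=I$.

Let $\sigma^2=S^{-1}+S^{-2}$. For each product feature, $\mathrm{Var}(\tilde u)\le C\sigma^2$ and $|\tilde f|\le Cd$, and likewise for $\tilde v$. Independence gives
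$$\mathrm{Var}(\overline{\tilde u\tilde v})\le C\frac{\sigma^4+\sigma^2\gamma}N\le C(r^2+r\gamma).$$
The vectors $\overline{\tilde uy}$ and $\overline{x\tilde v}$ have means of norm at most $C\sqrt\gamma$ and variances at most $C\sigma^2(1+1/S)/N\le Cr$. Thus, w.h.p.,
$$|T-\mathscr T|\le C(r+\sqrt{r\gamma}+N^{-1/4}\gamma).$$
Under $H_0$, $\gamma=\mathscr T=0$. Under the alternative, some fold has $\gamma\ge Cr$. On that fold, Lemma 1 shows that the entries of $\mathscr T$ with $k_1=k_2$ and $k_3=k_4$ sum to at least $c\gamma$. ∎

By Lemma 3, when $S\ge1$ we may assume in all remaining upper bounds that
$$\sum_iSd_i^2\le C\sqrt N.\tag{2}$$

**Lemma 4.** Assume $S\ge1$ and (2). Let $u,v$ be indicator features, each depending on at most $CS/\rho$ items. Let $\mathcal I$ be the set of testing subjects with $Sd_i^2>1$, and put
$$p=\max_k\max\{f(e_k),g(e_k)\},\qquad \eta=\frac p{\sqrt N}+\frac1N,\qquad Z=\frac1N\sum_{i\in\mathcal I}f(\pi_i)g(\pi_i).$$
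Then $T\ge cZ-C\eta$ and $\hat\eta\le C\eta$ w.h.p. Under $H_0$, $T\le C\hat\eta$ w.h.p.

*Proof.* Let $e_k$ be the vertex nearest to $\pi$. By (C2), on any set of $m$ items,
$$1+\chi^2(P_\pi\|P_k)\le\exp\big(m\rho\,d(\pi)^2/b^2\big).\tag{3}$$
For $i\notin\mathcal I$, Cauchy–Schwarz therefore gives $|\tilde f(\pi_i)|,|\tilde g(\pi_i)|\le C\sqrt{pS}\,d_i$. For $i\in\mathcal I$, we have $\tilde f\tilde g\ge fg-2p$ and $|\tilde f|,|\tilde g|\le1$. Also $|\mathcal I|\le C\sqrt N$ by (2). Summing,
$$\overline{\tilde f\tilde g}\ge Z-C\eta,\qquad \overline{|\tilde f|}+\overline{|\tilde g|}\le C\sqrt\eta,\qquad \overline{fg}\le C\big(Z+p^2+p/\sqrt N\big).$$
Since $\mathbb E\tilde u^2\le2f+Cp^2$, and similarly for $\tilde v$, we get $\mathrm{Var}(\overline{\tilde u\tilde v})\le C(Z\eta+\eta^2)$. The vectors $\overline{\tilde uy}$ and $\overline{x\tilde v}$ have second moments at most $C\eta$. Hence, w.h.p.,
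$$\big|T-\overline{\tilde f\tilde g}\big|\le C(\eta+\sqrt{Z\eta}).$$
This gives $T\ge cZ-C\eta$, and $T\le C\eta$ under $H_0$.

Finally, $\bar u+\bar v$ is within $CN^{-1/2}$ of $\bar f+\bar g$ w.h.p. The latter is at most $2p+C\sqrt\eta\le C(p+N^{-1/2})$ and at least $bp/2$. Thus $\hat\eta\asymp\eta$. ∎

### A.4. Proof of Theorem 1(a)

We first check the centres, assuming (2) and that $S$ is large. By (1) and (2), the true centres $A_1e_k$ have average $K$-means cost at most $C/S$ w.h.p. Moving each to its nearest observed score multiplies the cost by at most 4. Every class has a fixed share of pure subjects, so each true centre is within $C/\sqrt S$ of a chosen centre. The true centres are separated by a constant, so this matching is one-to-one. By Markov's inequality, all but a fraction $C/S$ of the clustering subjects are assigned to their nearest vertex. The same holds for view 3.

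If $d(\pi)\ge t$, then $\|A_1(\pi-e_k)\|\ge2c_0t$ for every $k$. So, for $t\le1$ with $St^2$ large, (1) gives
$$\mathbb Eu_t\le Ce^{-cSt^2}\ \text{ if $\pi$ is pure},\qquad \mathbb Eu_t\ge1-Ce^{-cSt^2}\ \text{ if }d(\pi)\ge t,\tag{4}$$
and likewise for $v_t$.

Lemma 3, a union bound in (4), and Lemma 4 control the type I errors of Steps 1, 2 and 3 respectively.

For the power, suppose first that $S<1$ or $\nu\sqrt N\ge1$. Then $\nu\delta^2$ is a large multiple of $r$, and Lemma 3 applies. Otherwise assume (2).

- If $\nu\le N^{-3/4}$, then $\delta\ge C_2\sqrt{\log N/S}$. Step 2 rejects on a fold containing a subject with $d_i\ge\delta$.
- If $N^{-3/4}<\nu<N^{-1/2}$, then $S\delta^2$ is a large multiple of $\log(1+1/(\nu\sqrt N))$. By (4), $p/(\nu\sqrt N)$ is as small as we wish, and so is $\eta/\nu$. Some fold has $Z\ge\nu/(4F)$, so Step 3 rejects by Lemma 4. ∎

### A.5. Proof of Theorem 1(b)

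It suffices to give two priors, lying in the respective hypotheses w.h.p., whose data laws are close in total variation.

Let $\xi_j$ be independent random signs. Put $B_{j1}=\frac12+\frac{\xi_j}4$ and $B_{j2}=\frac12-\frac{\xi_j}4$. Let the other columns be independent copies of the first. If $K\ge3$, the classes $k\ge3$ share $\lfloor N/4\rfloor$ pure subjects equally. Their data are independent of the rest and are ignored.

Each remaining subject has $\pi=(\frac12+z,\frac12-z,0,\dots,0)$ and mean responses $\frac\rho2(1+\xi_jz)$. Write $P_z$ for its law given $\xi$. For small $b$, every prior below satisfies (C1) and (C2) w.h.p.

Let $G_1$ be the symmetric law with $|z|=\frac12-\delta$ with probability $\nu'=2\nu+L/N$, and $|z|=\frac12$ otherwise. For a large constant $L$, independent draws from $G_1$ lie in $H_1(\nu,\delta)$ w.h.p. Let $G_0$ be uniform on $\{\pm a\}$, where $a^2=\int z^2dG_1$. Draws from $G_0$ form an LCM whose first two columns are $\frac12(1\pm a\xi_j)$.

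**Bound 1: $\rho^2NJ$ is small.** Compare either prior with the law in which all $z_i=0$. Let $q=\rho/(2M)$, and let tildes denote independent copies. Then
$$1+\chi^2=\mathbb E\prod_{i,j}\Big(1+\frac q{1-q}z_i\tilde z_i\xi_j\tilde\xi_j\Big)^M\le\mathbb Ee^{\rho^2J\langle z,\tilde z\rangle^2/2}\le(1-\rho^2NJ)^{-1/2}.$$
Both inequalities use the sub-Gaussian bound for sums of bounded symmetric variables. So the claim holds when $\rho^2NJ\le c_2$, a small constant.

**Bound 2: $\lambda\le1$ and $\sqrt N\lambda^2\nu\delta^2$ is small.** Reveal $\xi$. The laws $G_0,G_1$ share three moments. Hermite interpolation at $\pm a$ shows that $m_l=\int(z-a)^l\,d(G_1-G_0)$ satisfies
$$|m_l|\le\binom l4\int(z^2-a^2)^2dG_1\le\binom l4\nu'\delta^2.$$
Direct calculation gives
$$\sum\frac{P_zP_{\tilde z}}{P_a}=\prod_j\big(1+t_j(z-a)(\tilde z-a)\big)^M,\qquad t_j\ge0,\quad M\sum_jt_j\le4\lambda.$$
The null law of one subject is at least $P_a/2$. The $\chi^2$ divergence for one subject is therefore at most
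$$2\sum_{l\ge4}\frac{(4\lambda)^l}{l!}m_l^2\le C\lambda^4\nu^2\delta^4.$$
Subjects are independent given $\xi$, so the claim follows.

**Bound 3: $S\delta^2\le c_3\log(1+1/(\nu\sqrt N))$ for a small $c_3$.** Take a first group of $n=\lfloor N/2\rfloor$ subjects, and give the others $z=-\frac12$. Under the alternative, a uniformly random subset $\mathcal S$ of the first group, of size $n_1=\lceil\nu N\rceil$, has $z=\frac12-\delta$. The rest of that group has $z=\frac12$.

Replace each response by a Poisson count with mean
$$\mu_\xi(z)=-M\log\Big(1-\frac{\rho(1+\xi z)}{2M}\Big).$$
This only helps the tester. Indeed, throwing that many balls into $M$ cells and counting the occupied cells recovers the binomial response.

Under the null, give the whole first group its average Poisson mean $\bar\mu_\xi$. This is an LCM in which $B_{j1}$ lies between $\frac12$ and $\frac12+\frac{\xi_j}4$. The alternative means are $\bar\mu_\xi(1+c_\xi y_i)$, where $y_i=1\{i\in\mathcal S\}-n_1/n$ and $|c_\xi|\le C\delta$.

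Let $W=|\mathcal S\cap\tilde{\mathcal S}|-n_1^2/n$. We claim that
$$1+\chi^2\le\mathbb E\exp(a_1W+a_2W^2/n),\qquad 0\le a_1,a_2\le CS\delta^2.\tag{5}$$
If $\rho N>1$, reveal $\xi$. Then (5) holds with $a_1=\sum_j\bar\mu_{\xi_j}c_{\xi_j}^2$ and $a_2=0$.

If $\rho N\le1$, consider one column. Its two group totals $D=(D_1,D_2)$ have the same joint law with $\xi$ under both hypotheses. Given $(D,\xi)$, the first group's counts are multinomial. So the null mean of the product of the column's likelihood ratios for $\mathcal S$ and $\tilde{\mathcal S}$ equals
$$\sum_{l\ge0}A_l(W/n)^l,\qquad A_l=\mathbb E\Big[\binom{D_1}l\,\mathbb E(c_\xi^l\mid D)^2\Big].$$
Poisson factorial moments give $\sum_{l\ge2}A_l\le C\delta^2(\rho N)^2$. The event $D_1+D_2\ge2$ contributes at most the same amount to $A_1$.

At $D=(1,0)$, the posterior of $\xi$ is proportional to $\bar\mu_\xi(1+O(\rho N))$. Moreover $\mu_\xi'(z)=\frac{\rho\xi}2(1+O(\rho))$, so $\sum_\xi\bar\mu_\xi c_\xi=O(\rho^2\delta)$. Hence $\mathbb E(c_\xi\mid D=(1,0))=O(\delta\rho N)$, and $A_1\le C\delta^2(\rho N)^2$. Multiplying over the $J$ columns proves (5).

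By assumption, $a_1,a_2\le\epsilon\log(1+\sqrt n/n_1)$ with $\epsilon$ small. Hoeffding's comparison gives
$$\mathbb Ee^{2a_1W}\le\exp\Big(\frac{n_1^2}n(e^{2a_1}-1-2a_1)\Big)\le e^{4\epsilon^2},\qquad \mathbb Ee^{2a_2W^2/n}\le\Big(1-\frac{a_2n_1}n\Big)^{-1/2}\le(1-\epsilon)^{-1/2}.$$
By Cauchy–Schwarz, $\chi^2$ is small.

**Combining the bounds.** Assume $\rho^2NJ>c_2$ and $\delta\le c\delta_*$.

- If $S\le c_2/2$, then $1/S=1/\lambda+1/(\rho^2NJ)$ gives $\lambda\le2S$, and Bound 2 applies.
- If $S\ge1$, Bound 3 applies.
- In between, put $t=1/(\nu\sqrt N)$. Then $\delta^2\le\min(1/4,4c^2t/c_2^2)\le c_3\log(1+t)$ for small $c$, and Bound 3 applies again. ∎

### A.6. Proof of Theorem 2

**Part (b).** Let $(\pi,s)$ attain $\nu_*$. Draw the subjects independently. Under the null their classes are uniform, giving the response law $P_0$. Under the alternative each has membership $\pi$ with probability $\nu'=L\nu$, where $L$ is a large constant, and is drawn as under the null otherwise.

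Since $P_0\ge P_k/K$ for every $k$, the squared Hellinger distance for one subject is at most
$$2\nu'^2+C\sum\min\Big(\nu'P_\pi,\frac{\nu'^2P_\pi^2}{P_0}\Big)\le2\nu'^2+C\nu'^{1+|s|}e^{\psi_\pi(s)}.\tag{6}$$
If $\nu\le c\nu_*$, then $N$ times this bound is small.

**Part (a).** Put $h=\sqrt{\log N/\lambda}$, which is bounded whenever Step 4 runs.

Under $H_0$, Bernstein's inequality puts all bin totals within $C\lambda h$ of their class means w.h.p. So only boxes from a bounded family, determined by the training data, are nonempty. An empty box has $T=0$. Lemma 4 now controls the type I error of Step 4. Steps 1 and 2 were treated above.

For the power we need one more lemma. Call the halves *balanced* if $J^{-1}\big(\sum_{\rm left}-\sum_{\rm right}\big)\varphi(B_j)\to0$ uniformly over 1-Lipschitz functions $\varphi$ bounded by 1. Random halves are balanced in probability, by Chebyshev's inequality and compactness of this function class.

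**Lemma 5.** Suppose that $h\le C$ and the halves are balanced. Let $\tilde B_j\in[b,1]^K$ be constant on bins, with $J^{-1}\sum_j\|\tilde B_j-B_j\|^2\le C\zeta^2$. Let $\mathcal K$ be a nonempty set of classes with $\|\pi-e_k\|\le Ch$. Suppose that $N\nu^{1+|s|}e^{\psi_\pi(s)}\ge N^\varepsilon$ for all $s$. For small fixed $\zeta$ and large $N$, there are two boxes, lying within $\ell_1$ distance $C\lambda h$ of the mean bin totals under $P_\pi$, such that
$$\nu f(\pi)g(\pi)\ge N^{\varepsilon/3}\Big(\frac{p_{\mathcal K}}{\sqrt N}+\frac1N\Big),\qquad p_{\mathcal K}=\max_{k\in\mathcal K}\max\{f(e_k),g(e_k)\}.$$

*Proof.* Constants in this proof do not depend on $\zeta$. Minimize $\phi(s)=\psi_\pi(s)+|s|\log\nu$ over the vectors $s$ supported on $\mathcal K$. At the minimizer, let $Q\propto P_\pi^{1+|s|}\prod_kP_k^{-s_k}$.

The Karush–Kuhn–Tucker conditions give $\mu\ge0$ with $\mu(1-|s|)=0$ and
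$$\mathbb E_Q\log(P_\pi/P_k)\ge t:=-\log\nu-\mu\qquad(k\in\mathcal K),$$
with equality when $s_k>0$. Consequently,
$$I:=\mathrm{KL}(Q\|P_\pi)=-\phi(s)-\mu,\qquad \mathrm{KL}(Q\|P_k)\ge I+t.\tag{7}$$

The law $Q$ is a product of binomials. For any two of $Q,P_\pi,P_k$, the difference $a$ of their logits on item $j$ is $h$ times a bounded Lipschitz function of $B_j$. The divergence on that item is $a^2\int_0^1z\,\mathsf v(\theta+za)\,dz$, where $\theta$ is the second logit and $\mathsf v$ is the binomial variance as a function of the logit. This is $\rho h^2$ times a bounded Lipschitz function of $B_j$. Since $\rho h^2J=\log N$, each half carries one half of each divergence in (7), up to $o(\log N)$.

In each half, choose the box whose centre is nearest to the $Q$-mean of the bin totals. These totals have variance $O(\lambda)=o(\Delta^2)$, so the box has $Q$-probability $1-o(1)$. Also $\log(Q/P_\pi)$ has $Q$-variance $O(\log N)$. A change of measure gives
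$$f(\pi),\,g(\pi)\ge N^{-o(1)}e^{-I/2}.$$

Now fix $k\in\mathcal K$. Let $a(B_j)$ be the logit difference between $Q$ and $P_k$, and put $\tilde a_j=a(\tilde B_j)$, which is constant on bins. On the box,
$$\sum_j\tilde a_jR_j\ge\sum_j\tilde a_j\mathbb E_QR_j-C\zeta\log N.$$
The function $z\mapsto z\,\mathbb E_QR_j-\log\mathbb E_{P_k}e^{zR_j}$ is maximal at $a(B_j)$, where it equals the item divergence. Its second derivative is $O(\rho)$ on the relevant range. Using $\tilde a_j$ instead loses at most $C\zeta^2\log N$ in total. Chernoff's bound gives
$$p_{\mathcal K}\le N^{C\zeta}e^{-(I+t)/2}.$$

Finally, (7) and the hypothesis give $N\nu e^{-I}\ge N^\varepsilon$ and $N\nu^2e^{t-I}=N\nu e^{\phi(s)}\ge N^\varepsilon$. Together with the two probability bounds, these prove the lemma for small $\zeta$. ∎

We return to the power and assume (2). Since $S\asymp\lambda$ and $\lambda\delta^2\ge1$, we have $\nu\le C/\sqrt N$. Taking $d(\pi)=\delta$ and $s=e_k$, inequality (3) gives $\nu_*\ge N^{-1/2}e^{-C\lambda\delta^2}$. Thus $\nu\ge N^\varepsilon\nu_*$ forces $\lambda\delta^2\ge c\varepsilon\log N$. So Step 4 runs, and every testing subject with $d_i\ge\delta$ lies in $\mathcal I$. By (4) and Step 2, we may also assume that all $d_i\le Ch$.

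By A.4 and (2), the average membership in cluster $k$ is $e_k+o(1)$ after relabelling. The clusters are independent of the responses being summed, and $V_{jk}/(\rho n_k)$ has variance $O(1/(\rho N))=o(1)$. Hence the labels $\tilde B_j$ satisfy the hypothesis of Lemma 5 w.h.p.

Apply Lemma 5 to each subject with $d_i\ge\delta$. Let $h_1$ be a small constant, independent of $\zeta$.

- If $h\ge h_1$, take $\mathcal K=[K]$.
- If $h<h_1$, take $\mathcal K=\{k_0\}$, the nearest class. For $k\ne k_0$, consider $\sum_j\mathrm{sign}(\tilde B_{jk}-\tilde B_{jk_0})R_j$ on either half. By (C2), its means under $P_k$ and $P_{k_0}$ differ by at least $c\lambda$. On the box it is within $C\lambda h$ of the latter. So the box has $P_k$-probability at most $e^{-c\lambda}\le1/N$.

In both cases $\nu f(\pi_i)g(\pi_i)\ge\frac12N^{\varepsilon/3}\eta$ for the chosen pair. Some fold has at least $\nu N/F$ such subjects. Their boxes lie within $C\lambda h$ of the class means, so there are boundedly many pairs. One pair therefore has $Z\ge cN^{\varepsilon/3}\eta$, and Step 4 rejects by Lemma 4. ∎

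### A.7. Proof of Theorem 3

**Part (a).** Condition (C2) holds with probability $1-o(1)$, and $S\asymp\lambda\asymp\log N$. The type I error is controlled as in A.6. For the power, assume (2).

The memberships in cluster $k$ sum to $(1-2/F)N(\omega_ke_k+o(1))$. In each half, the empirical law of $(B_j,V_j)$ therefore converges to the law in Section 5, with $(1-2/F)\kappa$ in place of $\kappa$.

Let $B^\circ$ replace each row of $B$ by the average of the true rows in its bin. The halves of $B^\circ$ are balanced. Since $\rho\to0$, its function $\psi$ satisfies
$$\psi^\circ_\pi(s)=\rho\sum_j\Phi_{\pi,s}(B_j^\circ)+O(\rho^2J).$$
The bin averages converge to posterior means given the truncated counts. For large $F$ and $1/\zeta$, the ratio $\psi^\circ_\pi(s)/\log N$ is thus uniformly as close as we wish to $\tau\,\mathbb E\Phi_{\pi,s}(\bar B)$. So Lemma 5 applies to $B^\circ$, with $\mathcal K=[K]$ and $\varepsilon=(\beta_*-\beta)/2$.

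The bin totals have the same means under $B$ and $B^\circ$. By Le Cam's inequality, their laws differ by $O(\rho^2J)=O(\log N/N)$ in total variation. Lemma 5 gives $f(\pi),g(\pi)\ge N^{-1+\varepsilon/3}$, so its conclusion holds for $B$ up to a constant factor. We finish as in A.6.

**Part (b).** We show that the data can be simulated from an experiment with known item parameters in which detection is impossible.

*The priors.* Let $(\pi,s)$ attain $\beta_*$, and note that $\beta>\beta_*\ge1/2$. Fix a small $\zeta>0$ and call $n=\lfloor N^{1-\zeta}\rfloor$ subjects *candidates*. The others are pure, with known labels in proportions $\omega$.

Under the null, the candidates have independent labels with law $\omega$. Under the alternative, each instead has membership $\pi$ with probability $\nu'=N^{-\beta+2\zeta}$. Both priors lie in their hypotheses with probability $1-o(1)$. Since $nJ\rho^2\to0$, we may take the candidates' responses to be Poisson.

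Let $V_j$ be the class totals of the known subjects on item $j$, and put $\bar B_N(v)=\mathbb E(B_j\mid V_j=v)$. For each $v$, this converges to $\mathbb E(B_j\mid V=v)$.

*The auxiliary experiment.* For a *type* $z\in(0,\infty)^K$ with weight $a$, each candidate $i$ independently receives $\mathrm{Poisson}(\lambda a\,z\cdot\pi_i)$ balls. Given their number, the owners of these balls, taken in random order, are independent with probabilities proportional to $z\cdot\pi_i$. We use finitely many types:

- $\bar B_N(v)$ with weight $(1+\zeta)\mathbb P(V=v)$, for $v$ in a large finite set $\mathcal V$;
- the *spare* types $e_k+c_4\mathbf 1$, each with weight $\zeta$, where $c_4$ is so small that every point of $[b,1]^K$ is a positive combination of them.

For Poisson counts, $\psi_\pi(s)=\lambda\sum a\,\Phi_{\pi,s}(z)$, summed over types, and $\Phi_{\pi,s}\ge0$. Hence $\psi_\pi(s)\le\lambda(\mathbb E\Phi_{\pi,s}(\bar B)+C\zeta)$ for large $N$. The argument for (6) bounds the squared Hellinger distance between the two priors in this experiment by
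$$2n\nu'^2+CN^{(\beta_*-\beta)(1+|s|)+C\zeta}\to0.$$

*Simulation given the membership total.* Let $m=\sum\pi_i$ over the candidates. For each item, draw $B_j\sim G$, the responses of the known subjects, and the candidates' total $D_j\sim\mathrm{Poisson}(\rho B_j\cdot m)$. If $D_j=1$ and $V_j\in\mathcal V$, call the item *regular* with probability $\exp(\rho B_j\cdot m-2\rho n)=1-o(1)$.

Given $B_j$ and $V_j\in\mathcal V$, the probability of being regular is $\rho(B_j\cdot m)e^{-2\rho n}$. After $B_j$ is integrated out, the single count of a regular item thus belongs to candidate $i$ with probability proportional to $\bar B_N(V_j)\cdot\pi_i$. Assign it to the owner of an unused ball of type $\bar B_N(V_j)$.

For any other item, write $B_j=\sum_ka_kz_k$ in terms of the spare types $z_k$. For each of its $D_j$ counts, choose $k$ with probability proportional to $a_kz_k\cdot m$, and assign the count to the owner of an unused ball of type $z_k$.

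With unlimited balls, this produces exactly the law of the data given $\Pi$. By the law of large numbers, the supply of each regular type exceeds the demand by a factor tending to $1+\zeta$. The demand for spare balls is at most $C\lambda n(\mathbb P(V\notin\mathcal V)+o(1))$, which is below the supply when $\mathcal V$ is large. So the simulation fails with probability $o(1)$.

*Removing knowledge of $m$.* The largest spare count classifies a pure candidate with error probability at most $N^{-c}$. Let $\hat m$ be the vector of class counts multiplied by the inverse of the known confusion matrix. Each pure candidate contributes an unbiased term of variance $O(N^{-c})$, and each mixed candidate contributes a bounded error. Hence
$$\|\hat m-m\|=O_P\big(\sqrt{nN^{-c}}+n\nu'\big)=o_P\big(\sqrt{n/\lambda}\big).$$

The simulation uses $m$ only to draw the totals $D_j$, the regular marks and the spare types. Fix the auxiliary data and replace $m$ by $\hat m$. In squared Hellinger distance, the law of each $D_j$ changes by at most $C\rho\|\hat m-m\|^2/n$. The law of each mark or spare type changes by at most $C\|\hat m-m\|^2/n^2$, and the expected number of these is $O(\lambda n)$. The total change is $O(\lambda\|\hat m-m\|^2/n)=o_P(1)$.

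Thus one randomized map of the auxiliary data reproduces the response matrix under both priors, up to $o(1)$ in total variation. The two auxiliary laws are $o(1)$ apart, so the two response laws are as well. ∎
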